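# One Hidden Layer Suffices for Agnostic PAC-Learning of Piecewise Linear Analog Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass showed that a fixed neural net with $k$ analog inputs of bit-length $n$ can be learned agnostically in polynomial time if one trains a larger net in its place. We show that for piecewise linear activation functions the larger net needs only one hidden layer. For fixed $k$, every bounded function computed by such a net of bounded depth, with arbitrary real weights, agrees on all $n$-bit inputs with a linear combination of threshold gates whose total weight is polynomial in $n$ and in the size of the net. Hence depth saves only a polynomial factor in this model, and a single layer of threshold gates learns all these nets in polynomial time under every distribution. For a fixed net and fixed small error, the number of hidden units required is in the worst case $\Theta(n^{2\lfloor k/2\rfloor})$. For nets with quadratic or sigmoid gates the cost can be exponential in $n$. For an unbounded number of inputs, our method reduces agnostic learning of any piecewise linear net of fixed size to agnostic learning of one threshold gate under the same input distribution.

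## 1 Introduction

Learning on neural nets with one hidden layer has a satisfactory theory. Suppose that a function is a linear combination of threshold gates whose coefficients have absolute sum at most $B$. The least such $B$ is called its *variation*. Then about $B^2/\varepsilon^2$ gates approximate the function within $\varepsilon$ (Jones [J], Barron [B]). For gates of bounded fan-in it can be learned in time polynomial in $B$ and $1/\varepsilon$ (Lee, Bartlett and Williamson [LBW]), even in the agnostic PAC-model of [H] and [KSS].

Deeper nets appear to lie outside this theory. Their simulation by one hidden layer can require exponentially many units when the number of inputs grows ([ES], [D], [SRV]) or when the depth grows ([T]). Even in the plane a corner is an obstacle for one hidden layer ([GC], [BL]), and very simple piecewise linear functions have infinite representation cost on shallow ReLU nets ([OWSS]). The general approximation theorems for fixed dimension require a width that is a power of the Lipschitz constant, and hence exponential in the bit-length of the weights.

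Maass [M] proposed an asymptotic analysis in which the number $k$ of inputs is fixed and their bit-length $n$ tends to infinity. He replaces a given piecewise linear net $\mathcal N$ by a net $\tilde{\mathcal N}$ of the same depth whose gates have fan-out at most 1. He then trains $\tilde{\mathcal N}$ by solving a number of linear programs that is exponential in its size. (Koiran [K] gave further positive results for fixed architectures.) The paper [M] closes by asking for other universal architectures that admit fast learning algorithms.

We show that in this asymptotic analysis the simplest architecture is already universal. Put
$$\kappa:=2\lfloor k/2\rfloor .$$
We prove in Theorem 2.1 that on $n$-bit inputs a piecewise linear net of bounded depth has variation at most $n^\kappa$ times a polynomial in its size. No assumption is made about the weights, about continuity, or about a margin. Thus the theory of one hidden layer applies to deep nets at polynomial cost, which gives the learning result of Theorem 2.2. For nets of fan-out 1 with monotone activation functions the cost is quasi-polynomial at every depth (Proposition 2.7).

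We prove in Theorem 3.1 that $n^\kappa$ is the exact order both of the variation and of the required number of hidden units. For example, the 3-node net of Blum and Rivest [BR] with two analog inputs is worth $\Theta(n^2)$ hidden units. Proposition 3.3 shows that piecewise linearity is essential. Theorem 4.1 treats an unbounded number of inputs.

It is easy to see that *two* hidden layers suffice, since one can list the linear regions of the net. For exact representations with two hidden ReLU layers see [BHRSY]. Our contribution is the passage to one hidden layer, for which we know of no earlier bound that is subexponential in $n$. The known weight reductions for threshold circuits [GHR] and for ReLU nets [VS] increase the depth.

The proof rests on an identity that writes a product of an odd number of signs as a signed average of signs of linear combinations. Its ingredients, Dirichlet's integral and the stability of the Cauchy distribution, are classical. A polylogarithmic dependence on the precision is familiar from the Lebesgue constants of polyhedra [L] and from the rational approximations in [BRS], where the building blocks are exponentials and polynomials rather than threshold gates.

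**Definition 1.1** *A function $\gamma:\mathbf R\to\mathbf R$ is piecewise linear with $q$ pieces if $q-1$ thresholds $t_i$ divide $\mathbf R$ into intervals, closed on the left, on each of which $\gamma$ is affine. It need not be continuous. A piecewise linear net $\mathcal N$ is an acyclic directed graph with $k$ input nodes and $S$ gates, one of which is the output gate. Each gate applies a piecewise linear function with at most $q$ pieces ($q\ge2$) to an affine combination of the values of its predecessors. The activation function of the output gate has its range in $[0,1]$. The depth $L$ is the largest number of gates on a path. For an assignment $\alpha$ of real weights and biases, $\mathcal N^\alpha:\mathbf R^k\to[0,1]$ is the function computed by $\mathcal N$.*

Other bounded ranges are handled by scaling, and several outputs can be treated one at a time. Let $\mathbf Q_n$ be the set of quotients of integers of absolute value less than $2^n$. Throughout we write $X:=\mathbf Q_n^k$. Note that $|X|\le 2^{3kn}$.

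**Definition 1.2** *A flat net of width $W$ computes a function $c_0+\sum_{i=1}^W c_i\gamma_i(\ell_i(x))$, where the $\ell_i$ are affine. A threshold gate is a function $\operatorname{sgn}\ell$ with $\ell$ affine, where $\operatorname{sgn}0:=1$. The variation of $f:X\to\mathbf R$ is*
$$\|f\|_n:=\min\Big\{\sum_i|c_i| \;:\; f(x)=\sum_i c_i\operatorname{sgn}\ell_i(x)\ \text{ for all }x\in X\Big\}.$$

Some linear form is injective on $X$. Hence the indicator of a point of $X$ is half the difference of two threshold gates. Thus $\|\cdot\|_n$ is a norm, every $f$ is computed on $X$ by a flat net of width $2|X|$, and
$$\|f\|_n\le |X|\cdot\max_{x\in X}|f(x)|.\tag{1}$$
On $X$ the negative of a threshold gate is again a threshold gate. Therefore $\|f\|_n\le B$ holds if and only if $f/B$ agrees on $X$ with a convex combination of threshold gates.

## 2 Learning on Neural Nets with One Hidden Layer

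**Theorem 2.1** *There is an absolute constant $C$ such that for all $k$ and $n$, every piecewise linear net $\mathcal N$, and every real assignment $\alpha$,*
$$\|\mathcal N^\alpha\|_n\le B:=(kqS)^{CkL}\,n^{\kappa}.$$
*Furthermore, for every $\varepsilon\in(0,1)$ there are $W=O(kB^2/\varepsilon^2)$ affine functions $\ell_i$, with integer coefficients of bit-length $O(k^2n)$, such that*
$$\Big|\,\mathcal N^\alpha(x)-\frac BW\sum_{i=1}^W\operatorname{sgn}\ell_i(x)\Big|\le\varepsilon\qquad\text{for all }x\in X.$$

**Theorem 2.2** *Fix $k$ and $L$. There is a randomized algorithm LEARN with the following property. It receives $q,S,n,\varepsilon,\delta$ and*
$$m=O\big(B^2\varepsilon^{-2}(k+\log(1/\delta))\big)$$
*independent examples from an arbitrary distribution $A$ over $X\times(\mathbf Q_n\cap[0,1])$. In time polynomial in $q,S,n,1/\varepsilon,\log(1/\delta)$ it computes a flat net $g$ of $O(m)$ threshold gates such that with probability at least $1-\delta$*
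$$E_A|g(x)-y|\le\varepsilon+\inf_{\mathcal N,\alpha}E_A|\mathcal N^\alpha(x)-y| .$$
*The infimum ranges over all piecewise linear nets with parameters $q,S,L$ and over all real assignments $\alpha$.*

**Remark 2.3**

a) In contrast to [M], the degree of the time bound does not grow with the size of $\mathcal N$, the learner need not know the architecture, and no bound on the weights occurs. On the other hand, the sample size and the size of the learning network now depend on $n$. For the size this is unavoidable by Theorem 3.1.

b) Other hidden units can be used. If $\ell$ has integer coefficients, then $\ell':=2^{kn+1}\ell+1$ has the same sign on $X$ and satisfies $|\ell'|\ge1$ there. Hence $\operatorname{sgn}\ell=\max(\ell'+1,0)-\max(\ell'-1,0)-1$ on $X$. Likewise $\tanh(K\ell')$ is within $2e^{-2K}$ of $\operatorname{sgn}\ell$.

c) If $\mathcal N^\alpha$ is 0-1 valued, then the approximation applied to $2\mathcal N^\alpha-1$ shows that a majority vote of $O(kB^2)$ threshold gates computes it exactly on $X$.

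We use two standard facts (see [DL], [BM]). First, a class of $\pm1$-valued functions of VC-dimension $d$ has Rademacher complexity $O(\sqrt{d/m})$ on $m$ points, and with probability $1-\delta$ all its empirical means are within $O(\sqrt{(d+\log(1/\delta))/m})$ of their expectations. Second, Rademacher complexity is unchanged by passing to the convex hull, and it bounds in the same way the uniform deviation of a bounded 1-Lipschitz loss.

The functions $\ell\mapsto\operatorname{sgn}\ell(x)$, for $x\in\mathbf R^k$, have VC-dimension at most $k+1$. This gives Barron's sampling principle [B]:

> **(S)** If $g(x)=B\cdot E[\operatorname{sgn}\ell(x)]$ for a random $\ell$, then the average of $O(B^2\varepsilon^{-2}(k+\log(1/\delta)))$ independent copies of $B\operatorname{sgn}\ell$ is, with probability $1-\delta$, within $\varepsilon$ of $g$ on all of $\mathbf R^k$.

The next lemma is the core of the proof. It multiplies signs by means of a single layer of threshold gates. The cost depends only on the logarithm of the range of the factors.

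**Lemma 2.4** *Let $r$ be odd, let $\rho,\tau\ge1$, and put $T:=\rho+\tau$. There is a random function $G:\mathbf R^r\to\mathbf R$ with the following properties, where $C_r=(2r)^{O(r)}$.*

*a) $G$ is a linear combination of at most $2^r$ signs of linear forms, and its coefficients have absolute sum at most $C_rT^{r-1}$.*

*b) If $1\le|u_j|\le e^\rho$ for all $j$, then*
$$\Big|E\,G(u)-\prod_{j=1}^r\operatorname{sgn}u_j\Big|\le C_re^{-\tau/2}\qquad\text{and}\qquad E\,G(u)^2\le C_rT^{r-1}.$$

**Proof:** For $r=1$ take $G(u)=\operatorname{sgn}u_1$. Let $r\ge3$. Put $v_1:=0$. Choose $v_2,\dots,v_r$ uniformly from $[-T,T]$ and $Z_1,\dots,Z_r$ from the standard Cauchy distribution, all independently. With $t_j:=e^{v_j}u_j$ define
$$\Phi:=2^{-r}\sum_{\xi\in\{-1,1\}^r}\xi_1\cdots\xi_r\,\operatorname{sgn}\Big(\sum_{j=1}^r(\xi_j+Z_j)\,t_j\Big),$$
$$G(u):=(-1)^{(r-1)/2}\,\frac\pi2\Big(\frac4\pi\Big)^r(2T)^{r-1}\,\Phi .$$
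Part a) is clear.

Fix $v$ for the moment. The sum $\sum_jZ_jt_j$ has the distribution of $\|t\|_1Z_1$. Hence
$$E_Z\operatorname{sgn}\Big(\sum_j(\xi_j+Z_j)t_j\Big)=\frac2\pi\arctan\frac{\xi\cdot t}{\|t\|_1}=\frac2\pi\int_0^\infty e^{-\lambda\|t\|_1}\sin(\lambda\,\xi\cdot t)\,\frac{d\lambda}\lambda .$$
We have $2^{-r}\sum_\xi\xi_1\cdots\xi_r\,e^{i\lambda\xi\cdot t}=i^r\prod_j\sin(\lambda t_j)$. Since $r$ is odd, the imaginary part of this is $(-1)^{(r-1)/2}\prod_j\sin(\lambda t_j)$. With $\psi(a):=e^{-|a|}\sin a$ we obtain
$$E\,G(u)=\Big(\frac4\pi\Big)^r\int_{[-T,T]^{r-1}}K(v)\,dv,\qquad K(v):=\int_0^\infty\prod_{j=1}^r\psi(\lambda e^{v_j}u_j)\,\frac{d\lambda}\lambda .\tag{2}$$

The function $\psi$ is odd, and $\int_0^\infty\psi(a)\,da/a=\pi/4$ converges absolutely. The substitution $a_j=\lambda e^{v_j}|u_j|$ and Fubini's theorem give
$$\int_{\mathbf R^{r-1}}K(v)\,dv=\Big(\frac\pi4\Big)^r\prod_{j=1}^r\operatorname{sgn}u_j .\tag{3}$$

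To compare (2) and (3), put $t_*:=\min_j|t_j|$ and $w_j:=\ln|t_j/t_1|=v_j+\ln|u_j/u_1|$ for $j\ge2$. Then
$$|K(v)|\le\int_0^\infty\lambda t_*\,e^{-\lambda\|t\|_1}\frac{d\lambda}\lambda=\frac{t_*}{\|t\|_1}\le e^{-\|w\|_\infty}.$$
If $v\notin[-T,T]^{r-1}$, then $\|w\|_\infty>\tau$. So the part of (3) that is missing in (2) is at most
$$e^{-\tau/2}\int_{\mathbf R^{r-1}}e^{-\|w\|_\infty/2}\,dw=e^{-\tau/2}\,4^{r-1}(r-1)!$$
in absolute value. This proves the first estimate in b).

For the second estimate fix $v$ and an index $j$ with $|t_j|=t_*$. If $\Phi\ne0$, then for one of the $2^{r-1}$ settings of the other $\xi_i$ the sign in $\Phi$ depends on $\xi_j$. For each setting this confines $\sum_iZ_it_i$ to an interval of length $2t_*$. The density of this sum is at most $1/(\pi\|t\|_1)$, so $\Pr_Z[\Phi\ne0]\le2^re^{-\|w\|_\infty}$. Averaging over $v$ gives
$$\Pr[\Phi\ne0]\le(2T)^{1-r}\,2^{2r-1}(r-1)!\,.$$
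Since $|\Phi|\le1$, the bound for $E\,G(u)^2$ follows. ∎

The first part of the next lemma is the usual weight bound for threshold gates ([MTT]).

**Lemma 2.5** *a) Every open or closed halfspace agrees on $X$ with a set $\{\ell>0\}$, where $\ell$ has integer coefficients of bit-length $O(k^2n)$ and $1\le|\ell(x)|\le e^{4k^2n}$ for all $x\in X$.*

*b) If $r$ is odd and $h_1,\dots,h_r$ are threshold gates, then $\|h_1\cdots h_r\|_n\le(2r)^{O(r)}(k^2n)^{r-1}$.*

**Proof:** a) Let $z_x=1$ if $x$ lies in the halfspace and $z_x=-1$ otherwise. Since $X$ is finite, the system $z_x\ell(x)\ge1$ $(x\in X)$ has a solution $\ell$. Since $X$ spans $\mathbf R^k$ affinely, the polyhedron of solutions has a vertex. This vertex solves $k+1$ independent equations, whose coefficients are integers of absolute value less than $2^{kn}$ after clearing denominators. Multiply it by the absolute value of the determinant. By Cramer's rule this yields a solution with integer coefficients of absolute value at most $(k+1)!\,2^{k(k+1)n}$. Its values on $X$ are bounded by $2^{5k^2n}\le e^{4k^2n}$.

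b) Write $h_j=\operatorname{sgn}\ell_j$ on $X$ with $\ell_j$ as in a). Apply Lemma 2.4 with $u_j=\ell_j(x)$, $\rho=4k^2n$ and $\tau=2\ln|X|$, so that $T=O(k^2n)$. The sign of a linear form in the $\ell_j(x)$ is a threshold gate. Hence $x\mapsto E\,G(\ell_1(x),\dots,\ell_r(x))$ has variation at most $C_rT^{r-1}$. It differs from $h_1\cdots h_r$ by at most $C_r/|X|$ at each point of $X$. By (1) the difference has variation at most $C_r$. ∎

Call $f:\mathbf R^k\to[0,1]$ *$(R,p)$-piecewise linear* if $\mathbf R^k$ can be partitioned into at most $R$ polyhedra, each an intersection of at most $p$ open or closed halfspaces, such that $f$ is affine on each of them.

**Proposition 2.6** *If $f$ is $(R,p)$-piecewise linear, then $\|f\|_n\le(2k)^{O(k)}\,R\,(p+2k+1)^k\,n^\kappa$.*

**Proof:** Suppose that threshold gates $h_1,\dots,h_d$ are at no point of $X$ all equal to $-1$. Then on $X$
$$\mathbf 1[h_1=\dots=h_d=1]=\prod_j\frac{1+h_j}2-\prod_j\frac{1-h_j}2=2^{1-d}\sum_{|J|\text{ odd}}\ \prod_{j\in J}h_j ,\tag{4}$$
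where $J$ ranges over subsets of $\{1,\dots,d\}$. The right side is an average of products of odd length.

This applies with $d=k+1$ to the signs of the barycentric coordinates of a simplex, because these coordinates add up to 1. The largest odd number not exceeding $k+1$ is $\kappa+1$. By Lemma 2.5 the indicator of a simplex therefore has variation at most $(2k)^{O(k)}n^\kappa$.

Now let $P$ be an intersection of $p+1$ halfspaces that meets $X$. Add the $2k$ halfspaces that define a cube with $X$ in its interior. Since $X$ is finite, we can move the bounding hyperplanes slightly, without changing $P\cap X$, so that they miss $X$ and are in general position. Then $P$ is a simple $k$-dimensional polytope with at most $\binom{p+2k+1}k$ vertices. Its barycentric subdivision has $k!$ simplices for each vertex. After a small generic translation no point of $X$ lies on the boundary of any of them. Hence on $X$ the indicator of $P$ is a sum of at most $(p+2k+1)^k$ indicators of simplices.

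Finally, each set $\{f>\theta\}$ is a disjoint union of at most $R$ intersections of $p+1$ halfspaces, and
$$f=\int_0^1\mathbf 1[f>\theta]\,d\theta .\tag{5}$$
On $X$ this integral is a finite convex combination. ∎

**Proof of Theorem 2.1:** Let the level of a gate be the largest number of gates on a path that ends in it. Consider the set of inputs in $\mathbf R^k$ for which all gates of level less than $j$ use prescribed pieces of their activation functions. By induction this set is a polyhedron, described by at most two inequalities per gate, and on it the inputs of the gates of level $j$ are affine in $x$.

The pieces used on level $j$ are then determined by $M\le(q-1)S$ comparisons of the form $\ell(x)\ge t$. As $x$ ranges over $\mathbf R^k$, these have at most $\sum_{i\le k}\binom Mi\le(qS)^k$ joint outcomes. Hence $\mathcal N^\alpha$ is $((qS)^{kL},2S)$-piecewise linear, and Proposition 2.6 gives the first claim. The second follows from (S) and Lemma 2.5 a). ∎

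**Proof of Theorem 2.2:** We may assume that $B$ is an integer. Let $(x_i,y_i)_{i\le m}$ be the sample. LEARN has three steps.

1. It computes threshold gates $h_1,\dots,h_M$ that realize all sign patterns of threshold gates on $x_1,\dots,x_m$. There are $M\le(m+1)^{k+1}$ patterns. They are found by extending each pattern on $x_1,\dots,x_{i-1}$ in both ways and testing feasibility by linear programming. This step does not use the labels.

2. It minimizes $\sum_i\big|\sum_jc_jh_j(x_i)-y_i\big|$ subject to $c_j\ge0$ and $\sum_jc_j=B$. This is a single linear program. Let $g_0:=\sum_jc_jh_j$ for an optimal solution.

3. It applies (S) to $g_0$ with accuracy $\varepsilon/3$ and failure probability $\delta/2$, and outputs the resulting flat net $g$.

All steps take polynomial time. Let $\mathcal F:=\{f:\|f\|_n\le B\}$. Then $g_0\in\mathcal F$, and every $f\in\mathcal F$ agrees on the sample with a feasible solution in step 2. So $g_0$ minimizes the empirical error over $\mathcal F$.

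The class $\mathcal F$ is $B$ times the convex hull of a class of VC-dimension at most $k+1$. For the stated $m$, with probability $1-\delta/2$ all empirical errors in $\mathcal F$ are therefore within $\varepsilon/3$ of the true errors. In that case the true error of $g_0$ is within $2\varepsilon/3$ of the optimum in $\mathcal F$, and step 3 adds at most $\varepsilon/3$. By Theorem 2.1, $\mathcal F$ contains every $\mathcal N^\alpha$. ∎

Some restriction on deep nets is necessary, since $S$ iterations of the tent map produce $2^S$ linear pieces ([T]). For the learning networks $\tilde{\mathcal N}$ of [M], monotone activation functions can take the place of a depth bound. We count regions round by round in a parallel computation, as in [Mu].

**Proposition 2.7** *Suppose that all gates of $\mathcal N$ have fan-out at most 1 and monotone activation functions. Then Theorem 2.1 holds with $B=(kqS)^{O(k\log 2S)}n^\kappa$, whatever the depth. In particular, for fixed $k$, LEARN learns these nets in quasi-polynomial time.*

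**Proof:** Write $\mathcal N^\alpha$ as a full binary tree with at most $S$ leaves. The leaves are affine functions of $x$, and the inner nodes add. Each edge, including one above the root, carries the identity or a multiple of an activation function.

A *rake* deletes a leaf $a(x)$ and its parent. It replaces the functions $F,G,H$ on the edges above the leaf, its sibling and its parent by the single function $y\mapsto H(F(a(x))+G(y))$. The tree can be reduced to one leaf by $O(\log 2S)$ rounds of rakes on disjoint triples of edges ([ADKP]). For every $x$, all edge functions remain monotone in $y$.

We maintain a partition of $\mathbf R^k$ into polyhedra with the following property. On each polyhedron, each edge function has a list of breakpoints $b_1(x)<b_2(x)<\cdots$ that are affine in $x$. On each of the remaining open intervals it has the form $cy+d(x)$ with $c$ constant and $d$ affine, and at each breakpoint it has this form with $c=0$.

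For a rake, first compare $a(x)$ with the breakpoints of $F$. Once the outcomes ($<$, $=$ or $>$) are fixed, $\tilde G:=F(a(x))+G$ has the required form. Next take each breakpoint $b$ of $H$ and each piece $cy+d$ of $\tilde G$. If $c=0$, compare $b$ with $d$. Otherwise compare the root $(b-d)/c$ with the breakpoints of $\tilde G$ and with all other such roots. Once these outcomes are fixed, $H\circ\tilde G$ has the required form. Its breakpoints are those of $\tilde G$ together with the roots that lie inside their own intervals. Since $\tilde G$ is monotone, each $b$ contributes at most one such root. So the total number of breakpoints in the tree never exceeds $qS$.

Each round thus consists of two batches of $(qS)^{O(1)}$ comparisons of affine functions of $x$. It multiplies the number of polyhedra by $(qS)^{O(k)}$. One more batch evaluates the last edge function at the last leaf. Hence $\mathcal N^\alpha$ is $(R,p)$-piecewise linear with $R=(qS)^{O(k\log 2S)}$ and $p=(qS)^{O(1)}$. Now apply Proposition 2.6. ∎

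**Remark 2.8** A Lipschitz constant can replace the bit-length. Fix $k$ and $L$, and suppose that $f=\mathcal N^\alpha$ is $\Lambda$-Lipschitz on $[0,1]^k$ in the maximum norm, with $\Lambda\ge1$. Then a flat net of width polynomial in $q$, $S$, $1/\varepsilon$ and $\log\Lambda$ is within $\varepsilon$ of $f$ at *every real point* of the cube.

To see this, let $g$ be $B$ times a convex combination of threshold gates with $g=f$ on $X$. Put $\eta:=\varepsilon/(3\Lambda)$, and let $\tilde g(x)$ be the mean of $g$ over the small cube $(1-\eta)x+\eta[0,1]^k$, which contains $x$. Then $\tilde g/B$ is an average of threshold gates. The mean of $g$ over the points of $2^{1-n}\mathbf Z^k$ in the small cube is within $\varepsilon/3$ of $f(x)$. It differs from $\tilde g(x)$ by $O(B2^{-n}/\eta)$, because a hyperplane meets only a fraction $O(2^{-n}/\eta)$ of the lattice cells in that cube. This difference is at most $\varepsilon/3$ for some $n=O(\log(qS\Lambda/\varepsilon))$. Now apply (S) to $\tilde g$.

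## 3 The Exact Cost of Learning with One Hidden Layer

In this section $k$ and $\mathcal N$ are fixed, as in [M], and constants may depend on them. The lower bounds concern approximation by flat nets. They therefore apply to every learner that outputs a flat net, regardless of its computation time and sample size.

**Theorem 3.1** *a) Let $\mathcal N$ be a fixed piecewise linear net. For every $\alpha$, every $n$, every $\varepsilon\in(0,1)$ and every distribution $\mu$ on $X$, there is a flat net $g$ of $O(n^\kappa/\varepsilon^2)$ threshold gates with $E_\mu|g-\mathcal N^\alpha|\le\varepsilon$.*

*b) Let $k\ge2$ and $f(x):=\mathbf 1[x_1\ge0,\dots,x_\kappa\ge0]$. This function is computed by a net of $\kappa+1$ gates. For every $n$ there is a distribution $\mu$ on $X$ with the following property. Every flat net $g$ with $E_\mu|g-f|<6^{-\kappa-1}$, with arbitrary real weights and arbitrary piecewise linear activation functions of at most $q$ pieces, has width $\Omega(n^\kappa/q)$. Furthermore $\|f\|_n=\Omega(n^\kappa)$.*

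**Proof of a):** If $1/\varepsilon\ge|X|$, use an exact representation of width $2|X|$. So assume $\log(1/\varepsilon)=O(n)$.

Choose $\theta\in[0,1]$ uniformly. By the proof of Proposition 2.6, $\mathbf 1[\mathcal N^\alpha>\theta]$ is on $X$ a linear combination, with coefficients in $[0,1]$, of $O(1)$ products of threshold gates. These products have odd length at most $\kappa+1$. Normalize the gates by Lemma 2.5 a), and replace each product by the random function of Lemma 2.4, with $\rho=4k^2n$ and $\tau=2\ln(1/\varepsilon)+O(1)$.

This gives a random flat net $G^*$ of width $O(1)$. By (5) and Lemma 2.4 b) we have, for every $x\in X$,
$$|E\,G^*(x)-\mathcal N^\alpha(x)|\le\varepsilon/2\qquad\text{and}\qquad E\,G^*(x)^2=O(n^\kappa).$$
The average $g$ of $M$ independent copies of $G^*$ has variance $O(n^\kappa/M)$ at each $x$. For a suitable $M=O(n^\kappa/\varepsilon^2)$ the expectation of $E_\mu|g-\mathcal N^\alpha|$ is therefore at most $\varepsilon$. ∎

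**Proof of b):** We apply the classical obstruction at a corner on all scales, and show that one hidden unit can serve only a few of them. We may assume that $n$ is large and that $k=\kappa$ is even. For odd $k$ set $x_k=0$.

Put $H:=2^{\lfloor n/2\rfloor-2}$. Draw independent integers $u_1,\dots,u_k\in[H,H^2)$, where the probability of a value $u$ is proportional to $1/u$. For $0<a\le b$ we have
$$\Pr[a\le u_j\le b]\le\frac{\ln(b/a)+1/H}{\ln H}.\tag{6}$$
The *test points* for $u$ are the points $\lambda(c_1u_1,\dots,c_ku_k)\in X$ with $\lambda\in\{1,2\}$ and $c_j\in\{\pm1,\pm2\}$. Put $\omega(\pm1):=\pm2$ and $\omega(\pm2):=\mp1$, and define
$$\Delta_ug:=\sum_{\lambda,c}\omega(\lambda)\,\omega(c_1)\cdots\omega(c_k)\;g(\lambda c_1u_1,\dots,\lambda c_ku_k).$$
The coefficients have absolute sum $3\cdot6^k$, and $\Delta_uf=1$. Summation over $c_j$ annihilates affine functions of $c_j$. Summation over $\lambda$ sends an affine function of $\lambda$ to its value at $\lambda=0$.

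A hidden unit is the sum of an affine function and at most $q-1$ terms
$$\varphi(x)=a(x)\cdot\mathbf 1[\ell(x)\ge0],\qquad \ell(x)=\theta_0+\theta_1x_1+\dots+\theta_kx_k,$$
with $a$ affine. We claim that for every such term
$$\Pr_u[\Delta_u\varphi\ne0]=O(n^{-k}),\tag{7}$$
with a constant that depends only on $k$. If $\theta_j=0$ for some $j\ge1$, then $\varphi$ is affine in $x_j$ and $\Delta_u\varphi=0$. So assume that this does not occur, and put
$$m:=\min\{|\theta_0|,|\theta_1|u_1,\dots,|\theta_k|u_k\},\qquad M:=\max\{|\theta_1|u_1,\dots,|\theta_k|u_k\}.$$

*Step 1: If $|\ell(x)|>8m$ at all test points, then $\Delta_u\varphi=0$.*

Suppose first that $m=|\theta_j|u_j$ for some $j\ge1$. A change of $c_j$ changes $\ell$ by at most $8m$, so it does not change the sign of $\ell$. Hence $\varphi$ is affine in $c_j$ and is annihilated.

Suppose next that $m=|\theta_0|$. Then at every test point $\ell(x)-\theta_0$ is nonzero and has the sign of $\ell(x)$. So the indicator in $\varphi$ does not depend on $\lambda$, and summation over $\lambda$ replaces $a(x)$ by the constant $a(0)$. The substitution $c\mapsto-c$ turns the indicator into its complement. It preserves $\prod_j\omega(c_j)$, because $k$ is even. Hence $\Delta_u\varphi=\frac12a(0)\sum_c\prod_j\omega(c_j)=0$.

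*Step 2: For fixed $\lambda$ and $c$, the corresponding test point $x$ satisfies $|\ell(x)|\le8m$ with probability $O(n^{-k})$.*

By a union bound it suffices to fix $j$ and to consider the event that $|\ell(x)|\le8m$ and $M=|\theta_j|u_j$. For $0\le d<\log_2H$ let $\mathcal E_d$ be the part of this event on which $2^{-d-1}<m/M\le2^{-d}$.

On $\mathcal E_d$ we have $0<m\le|\theta_0|\le|\ell(x)|+4kM\le(4k+8)M$. Therefore
$$\frac{|\theta_0|}{(4k+8)\,2^{d+1}}\le|\theta_i|u_i\le2^{d+1}|\theta_0|\qquad(i=1,\dots,k).$$
By (6), each of these $k$ independent conditions has probability $O((d+1)/n)$. This gives $\Pr[\mathcal E_d]=O(n^{-k})$ for $d<4$.

For $d\ge4$ we use these conditions only for $i\ne j$. Given the $u_i$ with $i\neq j$, we can write $\ell(x)=\lambda c_j\theta_j(u_j-u^*)$ with a fixed real number $u^*$. On $\mathcal E_d$ we get $|u_j-u^*|\le2^{3-d}u_j$. This confines $u_j$ to an interval whose endpoints have ratio $1+O(2^{-d})$. By (6) this has probability $O(2^{-d}/n)$. Hence
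$$\Pr[\mathcal E_d]=O\big((d+1)^{k-1}\,2^{-d}\,n^{-k}\big),$$
and the sum over $d$ is $O(n^{-k})$. In the remaining case $m/M\le1/H$ we have $|u_j-u^*|\le8u_j/H$, which has probability $O(1/H)=O(n^{-k})$. This completes Step 2. There are $O(1)$ test points, so (7) follows.

Let $\mu$ be the distribution obtained by drawing $u$, and then a test point with probability proportional to the absolute value of its coefficient. Suppose that $g$ has width at most $c\,n^k/q$ for a sufficiently small constant $c>0$. By (7), $\Delta_ug=0$ holds with probability at least $1/2$, and then $\Delta_u(f-g)=1$. Hence
$$E_\mu|f-g|\ge\frac12\cdot\frac1{3\cdot6^k}=6^{-k-1}.$$

Finally, (7) gives $|E_u\Delta_uh|=O(n^{-k})$ for every threshold gate $h$. Thus $1=E_u\Delta_uf\le\|f\|_n\cdot O(n^{-k})$. ∎

**Remark 3.2** In dual form these bounds give a quantitative Cramér–Wold theorem. If two distributions on $X$ agree within $\beta$ on all halfspaces, then they agree within $O(\beta n^\kappa)$ on all simplices. The factor $n^\kappa$ is optimal. To see this, normalize the positive and negative parts of the signed measure $E_u\Delta_u$, which has total mass 0, and note that $f$ agrees on its support with the indicator of a simplex.

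The learning result of [M] extends from piecewise linear to piecewise polynomial nets. Theorem 2.1 has no such extension, and it also fails for the sigmoid $\sigma(z)=1/(1+e^{-z})$.

**Proposition 3.3** *Let $f(x,y):=\mathbf 1[y>x^2]$. For all large $n$ there is a distribution $\mu$ on $\mathbf Q_n^2$ with the following properties.*

*a) A net of four sigmoid gates, with weights of absolute value $2^{O(n)}$, is within $e^{-n}$ of $f$ on the support of $\mu$.*

*b) Let $g$ be a flat net of width $W$ with $E_\mu|g-f|<1/8$. If its activation functions are piecewise polynomial, with bounded degree and a bounded number of pieces, then $W=2^{\Omega(n)}$. If they are sigmoids and all $|c_i|\le2^s$, then $W+s=2^{\Omega(n)}$.*

**Proof:** Put $H:=2^{\lfloor n/2\rfloor-1}$. For $x\in\{1,\dots,H\}$ consider the *column* of points $(x,x^2+t)$ with $t\in\{0,\dots,H\}$. On it $f=\mathbf 1[t\ge1]$. By [NS] there is a constant $c>0$ such that no polynomial in $t$ of degree at most $D:=\lfloor c\sqrt H\rfloor$ is within $1/3$ of this function on $\{0,\dots,H\}$. By linear programming duality there is a function $\nu$ with $\sum_t|\nu(t)|=1$ and $\sum_{t\ge1}\nu(t)\ge1/3$ that is orthogonal to all these polynomials. Let $\mu$ choose $x$ uniformly and $t$ with probability $|\nu(t)|$.

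a) Put $\eta:=2^{-2n}$. By Taylor's theorem, the expressions
$$\frac{\sigma(1+\eta x)+\sigma(1-\eta x)-2\sigma(1)}{\eta^2\sigma''(1)}\qquad\text{and}\qquad\frac{4\sigma(\eta y)-2}\eta$$
are within $O(2^{-n})$ of $x^2$ and $y$, respectively, on all columns. Substitute them into $\sigma(4n(y-x^2-\tfrac12))$.

b) On column $x$ the input of a hidden unit has the form $z(x)+bt$, where $z(x)=bx^2+ax+a'$. If $b\ne0$, then $z/b$ is a monic quadratic. So for any $\theta$ and any $K\ge1$, only $O(\sqrt K)$ columns satisfy $|z(x)-\theta|\le|b|K$.

For a piecewise polynomial unit take $K=H$ and let $\theta$ range over its thresholds. On all but $O(\sqrt H)$ columns the unit is a polynomial in $t$ of bounded degree. If $b=0$, it is constant on every column.

Now consider a sigmoid unit. The function $\sigma$ is holomorphic and bounded by 2 in the strip $|\operatorname{Im}z|\le2$. If $|b|H\le1$, then on every column the unit is therefore within $2^{1-D}$ of its Taylor polynomial of degree $D$. If $|b|H>1$, take $\theta=0$ and $K=H(D+1)$. On all but $O(H^{3/4})$ columns the input has constant sign and absolute value at least $D$, so the unit is within $e^{-D}$ of a constant.

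Suppose that $W\le c'H^{1/4}$ for a small constant $c'>0$, and in the sigmoid case also that $s\le D/2$. Then on at least half of the columns $g$ is within $1/12$ of a polynomial of degree at most $D$. On each such column
$$\sum_t|\nu(t)|\,|f-g|\ge\sum_t\nu(t)(f-g)\ge\frac13-\frac1{12}=\frac14 .$$
Hence $E_\mu|f-g|\ge1/8$, contrary to the assumption. ∎

## 4 Learning on Neural Nets with Many Inputs

Lemma 2.4 does not refer to the number of inputs. We now fix the number of gates and let $k$ grow. One can then no longer list all sign patterns on a sample in polynomial time. We show that training a single gate is the only remaining difficulty.

Let $\mu$ be a distribution on $X$. A *gate learner for $\mu$* receives $\beta,\delta>0$ and examples $(x,z)$ from an arbitrary distribution on $X\times\{-1,1\}$ with marginal $\mu$. With probability $1-\delta$ it returns a function $h:X\to\{-1,1\}$, which can be evaluated in polynomial time, such that
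$$E[z\,h(x)]\ge\max_\ell E[z\operatorname{sgn}\ell(x)]-\beta .$$

**Theorem 4.1** *Fix $q$ and $S$. Every piecewise linear net $\mathcal N$ with these parameters and any number $k$ of inputs satisfies $\|\mathcal N^\alpha\|_n\le B$ for some $B=O((k^2n)^{2S})$. For every distribution $A$ with marginal $\mu$, the error bound of Theorem 2.2 can be achieved with $O(B^2\varepsilon^{-2}\log(2/\varepsilon))$ calls of a gate learner for $\mu$, each with $\beta=\varepsilon/(4B)$, and polynomial overhead. The hypothesis is a linear combination of the returned functions.*

**Proof:** The function $\mathcal N^\alpha$ is $(q^S,2S)$-piecewise linear. Each set $\{\mathcal N^\alpha>\theta\}$ is therefore a disjoint union of at most $q^S$ intersections of at most $2S+1$ halfspaces. On $X$ these halfspaces are given by threshold gates. Add the constant gate 1, so that (4) applies. The resulting products have odd length at most $2S+1$. Lemma 2.5 b) and (5) now give the bound for the variation.

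For the reduction we combine greedy approximation ([J], [LBW]) with the relabelling method of agnostic boosting ([KK], [F]). Put $\phi(a):=a^2/\varepsilon+\varepsilon/4$ for $|a|\le\varepsilon/2$, and $\phi(a):=|a|$ otherwise. Then $\phi$ is convex and $|a|\le\phi(a)\le|a|+\varepsilon/4$. Its derivative takes values in $[-1,1]$ and is $(2/\varepsilon)$-Lipschitz. Let $\Psi(g):=E_A\,\phi(y-g(x))$ and $\eta:=\varepsilon^2/(16B^2)$.

Start with $g=0$. In each round, replace the label $y$ of every fresh example by a random $z\in\{-1,1\}$ with mean $\phi'(y-g(x))$. This preserves the marginal $\mu$. Call the gate learner to obtain $h$, and pass to $g':=(1-\eta)g+\eta Bh$. Note that $|g|\le B$ throughout.

Let $f$ be any function with $\|f\|_n\le B$. If the call succeeds, then $E[z\,Bh]\ge E[zf]-\varepsilon/4$. Convexity gives $E[z(f-g)]\ge\Psi(g)-\Psi(f)$. The Lipschitz bound for $\phi'$ gives
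$$\Psi(g')\le\Psi(g)-\eta\,E[z(Bh-g)]+4\eta^2B^2/\varepsilon .$$
Together these inequalities yield
$$\Psi(g')-\Psi(f)\le(1-\eta)\big(\Psi(g)-\Psi(f)\big)+\eta\,\varepsilon/2 .$$
Since $\Psi(0)\le1$, after $\lceil\eta^{-1}\ln(4/\varepsilon)\rceil$ rounds we have $\Psi(g)\le\Psi(f)+3\varepsilon/4$. Hence $E_A|g-y|\le E_A|f-y|+\varepsilon$. It remains to divide the failure probability $\delta$ equally among the calls. ∎

Thus, under any family of input distributions, all piecewise linear nets of fixed size are agnostically learnable in polynomial time as soon as a single threshold gate is.

## 5 Conclusion

In the asymptotic analysis of [M], piecewise linear nets of bounded depth are only polynomially more powerful than a single layer of threshold gates. That layer can be chosen from the inputs alone, and its output weights can be found by one linear program. For a fixed net the cost is $\Theta(n^{2\lfloor k/2\rfloor})$ hidden units in the worst case. The bit-length is therefore the right parameter for this comparison: for $k\ge2$ no bound independent of $n$ exists, while a quadratic gate or four sigmoid gates already make the cost exponential.

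Three questions remain open. We have not determined the optimal joint dependence on $S$ and $n$. Our lower bounds are for a linear output gate, and a nonlinear output gate might lower the exponent. Finally, LEARN places its hidden units with the help of the sample, and we do not know whether gradient descent on the hidden weights can find equally good positions in polynomial time.
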